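# A Short Proof of Quadratic Convergence of Value Iteration on Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Madani proved that value iteration on a deterministic Markov decision process with $n$ states converges to a cycle of highest average reward in $\Theta(n^2)$ iterations in the worst case. We give a short, self-contained proof. The upper bound comes from one exchange: cut a closed subwalk out of a maximum-value walk, and make up the lost length with laps of an optimal cycle. The exchange shows both that value iteration selects the edges of an optimal cycle and that it never gives them up. The lower bound is proved on a graph with just two cycles.

## 1 Introduction

Value iteration is one of the standard methods for solving Markov decision processes [Put94]. When transitions are deterministic, the process (a DMDP) is a directed graph with rewards on its edges, and the central task under the average reward criterion is to find a cycle of maximum mean. Value iteration may need pseudo-polynomially many iterations to reach an optimal policy on such a graph. Madani [Mad02, Theorem 3.8] showed that it nevertheless settles on an optimal *cycle* within $O(n^2)$ iterations, whatever the rewards and initial values, and that this order is tight.

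Madani's upper bound passes through seven lemmas. He reduces to graphs of maximum mean zero, bounds the time at which a vertex attains its highest value in each residue class of iterations, and follows these values around the optimal cycles. A further argument then finds an optimal cycle among the chosen edges. We keep only the first of his lemmas, the interpretation of values by walks, which we reprove. One comparison between two walks of equal length replaces the rest.

The tools in this comparison are known. Applying the pigeonhole principle to every $p$th vertex of a walk appears in [Mad02, Lemma 3.4]. Replacing cycles of a walk by copies of an optimal cycle is a method of Hartmann and Arguelles [HA99]. Part (a) of our Lemma 3.2 is essentially Nachtigall's periodicity lemma for max-plus matrix powers [Nac97] (see also [MNSS14, Lemma 3.2]). Periodicity of the values, however, only shows that optimal edges are eventually *eligible* to be chosen. Our observation is that the subwalk discarded in the exchange contains an optimal cycle whose edges *were* chosen, so no second argument is needed.

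Section 2 fixes notation. Section 3 proves the theorem, with upper bound $2n^2$ and lower bound $n(n-2)/4$. Section 4, which the theorem does not need, lowers $2n^2$ to $n^2+n$, the bound implicit in [Mad02]. Section 5 closes with a discussion. None of the proofs relies on a cited result.

## 2 Preliminaries

Let $G=(V,E,r)$ be a directed graph with $n$ vertices, $m$ edges and real edge rewards $r(e)$, in which every vertex has an out-edge. Loops and parallel edges are allowed, and no connectivity is assumed. For a walk $w$, we write $|w|$ for its number of edges and $R(w)$ for its total reward. A *cycle* is a nonempty closed walk that repeats no vertex other than its start. Let $\mu^*$ be the maximum of $R(c)/|c|$ over all cycles $c$. A cycle attaining it is *optimal*, and an edge is *optimal* if it lies on an optimal cycle.

The edges of a closed walk $z$, counted with multiplicity, split into cycles: cut out a cycle at the first repeated vertex and continue. Hence

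$$R(z)\le \mu^*|z|,\quad\text{with equality only if all these cycles are optimal.}\tag{1}$$

Value iteration starts from arbitrary real values $x_v^{(0)}$, and in iteration $t\ge1$ computes

$$x_u^{(t)}=\max_{e\text{ from }u\text{ to }v}\bigl(r(e)+x_v^{(t-1)}\bigr),$$

the maximum being over all out-edges of $u$. An edge attaining it is *greedy in iteration $t$*. Each vertex chooses one greedy out-edge, and the chosen edges form the policy $\pi_t$. As in [Mad02], the choice is *lazy*: a vertex keeps its previous edge whenever that edge is still greedy. All other ties are broken arbitrarily. We say that value iteration *converges to an optimal cycle within $T$ iterations* if one fixed optimal cycle is contained in $\pi_t$ for every $t\ge T$.

## 3 Quadratic Convergence of Value Iteration

Both bounds are proved by comparing walks. We number the edges of a walk of length $t$ downwards, as $w=e_te_{t-1}\cdots e_1$, where $e_s$ leads from $v_s$ to $v_{s-1}$. The *value* of $w$ is $R(w)+x^{(0)}_{v_0}$.

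**Lemma 3.1** *A walk $e_t\cdots e_1$ starting at $v$ has value at most $x_v^{(t)}$, with equality if and only if each $e_s$ is greedy in iteration $s$.*

**Proof.** We have $r(e_s)\le x^{(s)}_{v_s}-x^{(s-1)}_{v_{s-1}}$, with equality exactly when $e_s$ is greedy in iteration $s$. Sum over $s$. □

Call a walk *best* if equality holds. One best walk is the *history walk* of $v$ at time $t$. It starts at $v_t=v$, and each $e_s$ is the edge that $v_s$ chose in iteration $s$.

### 3.1 An Exchange on History Walks

The next lemma draws two conclusions from one exchange. The first concerns the piece that is put in, and the second the piece that is taken out.

**Lemma 3.2** *Let $v$ lie on an optimal cycle $c$ of length $p$, and let $t\ge np$. Then*

*(a) some best walk of length $t$ from $v$ begins with a full lap of $c$;*

*(b) the first $np$ edges of the history walk of $v$ at time $t$ include all the edges of some optimal cycle.*

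**Proof.** Let $w$ be this history walk. Of the $n+1$ vertices it reaches after $0,p,2p,\dots,np$ steps, two coincide. Thus $w=w_1zw_2$, where $z$ is a closed walk of length $kp$, $k\ge 1$, lying within the first $np$ edges. Remove $z$, and begin instead with $k$ laps of $c$:

$$w'=c^k\,w_1w_2 .$$

The walks $w$ and $w'$ have the same start, end and length, and by (1),

$$R(w')-R(w)=\mu^*|z|-R(z)\ge0 .$$

Since $w$ is best, this difference is zero. So $w'$ is best, which proves (a). Also $z$ attains equality in (1), which proves (b). □

Laziness now gives the upper bound.

**Lemma 3.3** *Value iteration converges to an optimal cycle within $2n^2$ iterations.*

**Proof.** For every $t\ge n^2$, each optimal edge is the first edge of a best walk of length $t$ by Lemma 3.2(a), and so is greedy in iteration $t$. By laziness, an optimal edge chosen in any iteration $s\ge n^2$ therefore stays chosen forever.

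Apply Lemma 3.2(b) with $t=2n^2$. It gives an optimal cycle each of whose edges was chosen in one of the iterations $n^2+1,\dots,2n^2$. All these edges stay chosen, so the cycle lies in $\pi_t$ for every $t\ge 2n^2$. □

### 3.2 A Worst-Case Graph

We next show that even the first appearance of an optimal cycle can take quadratically many iterations. From the example in [Mad02, Fig. 4] we borrow two ideas: rows whose lengths differ by one, and a single vertex with a much larger initial value than the others.

For $k\ge1$, the graph $G_k$ has *upper* vertices $a_0,\dots,a_k$, indexed modulo $k+1$, and *lower* vertices $b_0,\dots,b_{k-1}$, indexed modulo $k$. Its edges are:

- the upper cycle, with edges $a_i\to a_{i-1}$ of reward $1$;
- the lower cycle, with edges $b_i\to b_{i-1}$ of reward $0$;
- the *rungs* $a_i\to b_{i-1}$ of reward $2i$, for $1\le i\le k$.

There are no other cycles, so the upper cycle is the only optimal one. Vertex $b_0$ has initial value $5k^2$, and all other vertices have initial value $0$.

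**Lemma 3.4** *On $G_k$, none of the policies $\pi_1,\dots,\pi_{k(k+1)}$ contains the optimal cycle.*

**Proof.** Fix $1\le t\le k(k+1)$, and take $j\in\{1,\dots,k\}$ with $j\equiv t \pmod k$. Note that $t-j\le k^2$. We show that $a_j$ chooses its rung in iteration $t$.

The walk of length $t$ from $a_j$ that takes the rung at once has reward $2j$ and ends at $b_{j-t}=b_0$. Every walk of length $t$ has reward at most $t+2k<5k^2$, so the history walk of $a_j$ at time $t$, being best, must also end at $b_0$. Suppose it takes $s$ upper edges, $0\le s<t$, and then the rung at $a_i$, where $1\le i\le k$.

Reaching $a_i$ requires $i\equiv j-s \pmod{k+1}$. Ending at $b_0$ requires $i\equiv t-s\equiv j-s\pmod k$. Hence $k(k+1)$ divides $i+s-j$. But

$$-k<i+s-j<k+(t-j)\le k(k+1),$$

so $i=j-s$. The history walk therefore has reward $s+2i=2j-s$. As it is best, $s=0$. □

For any $n\ge3$, take $k=\lfloor (n-1)/2\rfloor$, and if $n$ is even add a separate vertex with a loop of reward $0$. The resulting graph has $n$ vertices, and $k(k+1)\ge n(n-2)/4$. Lemmas 3.3 and 3.4 together give Madani's theorem.

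**Theorem 3.5** *In the worst case, value iteration takes $\Theta(n^2)$ iterations to converge to an optimal cycle of a DMDP. It does so within $2n^2$ iterations on every graph and from all initial values. For every $n\ge3$, there is an instance on which no policy $\pi_t$ with $t\le n(n-2)/4$ contains an optimal cycle.*

Extra edges of sufficiently negative reward change neither the optimal cycle of the example nor its best walks of length at most $k(k+1)$. The lower bound thus also holds for strongly connected graphs and for dense graphs. An iteration costs $\Theta(m)$ time, so the worst-case total is $\Theta(mn^2)$.

We remark that the laziness assumption cannot be dropped. Join two vertices in both directions by edges of reward $0$, give each a loop of reward $-1$, and start from the values $1$ and $0$. The values swap in every iteration, and the vertex that held value $1$ has both its edges greedy. If that vertex always takes its loop, the optimal cycle never appears.

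## 4 On the Constant Factor

The lemmas of [Mad02] yield the explicit bound $n^2+n$. To recover it, we add one idea from that paper, namely to inspect the history walk at a time when $x_v^{(t)}-t\mu^*$ is highest.

**Proposition 4.1** *Value iteration converges to an optimal cycle within $n^2+n$ iterations.*

**Proof.** In Lemma 3.2(a), the last edge of the lap is greedy in iteration $t-p+1$. Letting $v$ and $t\ge np$ vary, we see that every edge of $c$ is greedy in every iteration after $(n-1)p$. So an optimal edge chosen after iteration $n^2-n$ stays chosen.

Fix a vertex $v$ on an optimal cycle $c$ of length $p$, and put $y_s=x_v^{(s)}-s\mu^*$. Prefixing a lap of $c$ to a best walk shows that $y_{s+p}\ge y_s$. Hence the maximum of $y_s$ over $0\le s<n^2+n$ is attained at some $t\ge n^2$. The first $n$ edges of the history walk of $v$ at time $t$ contain a cycle $z$ as a subwalk. Removing $z$ gives $x_v^{(t-|z|)}\ge x_v^{(t)}-R(z)$ by Lemma 3.1, and so

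$$R(z)-\mu^*|z|\ge y_t-y_{t-|z|}\ge0 .$$

Thus $z$ is optimal. Its edges were chosen in iterations $s$ with $n^2-n<s<n^2+n$, so they all stay chosen. □

## 5 Discussion

The upper bound in Theorem 3.5 compares only walks with the same length and the same endpoints. The initial values then cancel, and there is no need to shift the rewards or to study how vertex values evolve. The exchange treats all optimal cycles alike, so several optimal cycles, overlapping or not, require no extra care.

The proof also shows why the theorem concerns cycles and not whole policies. Laps of $c$ can be inserted only because the walk starts on $c$. A vertex away from the optimal cycles may have to give up a large reward to reach one, and the number of iterations before this pays off depends on the rewards.

## References

[HA99] M. Hartmann and C. Arguelles. Transience bounds for long walks. *Mathematics of Operations Research*, 24(2):414–439, 1999.

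[Mad02] O. Madani. Polynomial value iteration algorithms for deterministic MDPs. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, 2002. arXiv:1301.0583.

[MNSS14] G. Merlet, T. Nowak, H. Schneider, and S. Sergeev. Generalizations of bounds on the index of convergence to weighted digraphs. *Discrete Applied Mathematics*, 178:121–134, 2014. arXiv:1307.3716.

[Nac97] K. Nachtigall. Powers of matrices over an extremal algebra with applications to periodic graphs. *Mathematical Methods of Operations Research*, 46:87–102, 1997.

[Put94] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
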